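# The storage capacity of two-layer networks and the cancellation number of the activation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the storage capacity of a two-layer network with $K$ hidden units, trainable biases and trainable output weights, for random labels on Gaussian patterns of dimension $n$ or left-orthogonally invariant patterns of rank $n$. When $K\to\infty$ and $K=o(n)$, it is $(1/m+o(1))\,nK\log_2K$, where $m=3$ for the ReLU, $m=d+2$ for its $d$th power, and $m=2$ for GELU, SiLU, softplus and tanh. For the ReLU and its powers the parameters are unrestricted. For activations that are not piecewise polynomial we require unit margin and output weights polynomial in $K$. We also find the least training error beyond capacity.

## 1 Introduction

A two-layer network adds the responses of $K$ perceptrons. For an activation $\phi:\mathbb R\to\mathbb R$, it is a function

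$$f(x)=a_0+\sum_{k=1}^K a_k\,\phi(w_k\cdot x+b_k).\tag{1.1}$$

Let $x_1,\dots,x_M$ be the rows of a random matrix of rank $n$, and let $y_1,\dots,y_M$ be independent uniform signs, independent of the matrix. The least training error is

$$\mathcal E_\Lambda=\min\Big\{\tfrac1M\#\{r:y_rf(x_r)<1\}\;:\;|a_1|,\dots,|a_K|\le K^\Lambda\Big\}.\tag{1.2}$$

All other parameters are free. For $\Lambda=\infty$, rescaling shows that (1.2) is the least fraction of patterns with $y_rf(x_r)\le0$. The storage capacity is the number of patterns at which this error stops being zero. We seek its leading term for large $K$ with $K=o(n)$, and its dependence on $\phi$.

For one perceptron, Cover [6] found the capacity $2n$, and Gardner and Derrida [8] studied the error beyond it. Shinzato and Kabashima [22] extended the replica calculation to patterns with Haar singular spaces. OpenAI [18] proved a free-energy formula for that model with spherical weights. Its Theorem 3.1 allows any fixed number of orthonormal weight vectors, and so reaches networks of fixed width at positive temperature. The resulting variational problem grows with the width and is not evaluated there. That paper is our starting point. We borrow its passage between Haar subspaces and Gaussian spans, and its separation of a weight matrix into a frame and a small coefficient matrix. We do not use its theorems.

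For wide networks, Baum's slab construction [3] and its ReLU version [4] fit a constant number of labels per weight. Counting arguments give upper bounds with an extra logarithm [14, 2], and Montanari and Zhong [16] give a logarithmic bound that depends on the margin. Logarithmic lower bounds on the VC dimension [20] use specially chosen points. The published bounds that we know leave a logarithmic gap for random patterns.

Replica calculations predict order $\sqrt{\log K}$ labels per weight for committee machines with sign units [15, 24], and a bounded number for ReLU or erf units [17]. Those models fix the output weights and have no biases. Our theorem concerns the larger class (1.1) and does not test those predictions.

The answer depends on the number $m$ of units needed to cancel everything outside a thin slab. A slab of width $1/K$ has about $K^n$ distinguishable orientations, so $K/m$ slabs can carry $(nK/m)\log_2K$ bits.

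The main obstacle is the converse. Counting charges $n\log_2K$ bits to every unit, whatever the activation. To gain the factor $m$, we must exclude every other way of using fine adjustments of the weights, although the units may be nearly dependent on many scales and the output weights may have wildly different sizes. We do this in two steps. A log-determinant minimization selects directions in which the input is recorded precisely. It leaves units whose directions satisfy $\sum v_kv_k^{\mathsf T}\preceq p\,\mathrm{Id}$ with $p<m$. We then show that this inequality alone makes the sign of the network stable under small noise.

The minimization is related to Forster's normalization [7]. The stability statement is in the spirit of Peres's theorem for weighted majorities of independent bits [19]. Its proof uses a division into large and small weights, as in Servedio [21], and repeated weak anticoncentration, as in Kane [10]. Kergin interpolation [11, 13] controls cancellations among nearly parallel units. The lower bound combines planting [1], Marton's transport argument [12], and an allocation of widths resembling power allocation for superposition codes [9].

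Section 2 states the theorem. Section 3 proves the lower bound on capacity. Sections 4 and 5 prove noise stability, Section 6 converts it into an entropy bound, and Section 7 completes the proof. Appendix A discusses the hypotheses.

## 2 The capacity formula

Logarithms are natural unless a base is shown. We write $H_2$ for binary entropy in bits, $\gamma_t$ for the centered normal density of variance $t$, and $\gamma=\gamma_1$.

### 2.1 Activations and the main theorem

We consider two classes of activations.

* **(P)** The powers $\phi(t)=t_+^d$, for integers $d\ge1$.
* **(A)** Right-continuous, non-affine functions with two further properties. Away from finitely many points, $\phi$ is smooth and each derivative of positive order is bounded. There are affine functions $p_\pm$ with $\phi(t)-p_\pm(t)=O(|t|^{-k})$ as $t\to\pm\infty$, for every $k$.

The *cancellation number* $m=m(\phi)$ is defined by the following table.

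| Activation | $m$ | Examples |
|---|---|---|
| (A) with $p_+=p_-$ | $1$ | $e^{-t^2}$, hat function |
| (A) with $\phi=p_-+c(t-t_*)_+$ | $3$ | ReLU, leaky ReLU, absolute value |
| every other function in (A) | $2$ | GELU, SiLU, softplus, ELU, tanh, hard-swish, ReLU6, step |
| (P) | $d+2$ | ReLU, squared ReLU |

**Theorem 2.1.** Let $\phi$ belong to (P) or (A). Suppose the pattern matrix has rank $n$ almost surely and its law is invariant under left orthogonal multiplication. Let

$$K\to\infty,\qquad K/n\to0,\qquad \frac{M}{nK\log_2K}\to\alpha\in(0,\infty).$$

Fix $2\le\Lambda<\infty$. If $\phi$ is piecewise polynomial, $\Lambda=\infty$ is also allowed.

(i) If $\alpha<1/m$, then $\mathcal E_\Lambda=0$ with probability tending to one.

(ii) If $\alpha\ge1/m$, then $\mathcal E_\Lambda$ converges in probability to the solution $e_*\in[0,\frac12)$ of

$$1-H_2(e_*)=\frac1{m\alpha}.\tag{2.1}$$

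In this regime, a ReLU network therefore needs asymptotically $3/2$ times as many units as a GELU network to store the same data. A squared-ReLU network needs twice as many.

Since the $w_k$ are free, (1.2) depends on the pattern matrix only through its range. This is a Haar subspace of $\mathbb R^M$ of dimension $n$, as is the range of an $M\times n$ Gaussian matrix. From now on the $x_r$ are therefore independent standard Gaussian vectors in $\mathbb R^n$.

### 2.2 Bumps

**Lemma 2.2.** There is a bounded, piecewise continuous function $\chi$, decaying faster than every power and positive on some interval, which is a sum of $m$ units and an affine function. The affine function is constant unless $\phi$ is in (A) and $p_-$ is nonconstant.

*Proof.* For $t_+^d$, take the finite difference of order $d+1$. It uses $d+2$ units and is a multiple of a B-spline.

In class (A), put $\psi=\phi-p_-$ and $\Delta=p_+-p_-$. If $\psi=c(t-t_*)_+$, use the preceding construction. If $\Delta=0$, take $\chi=\psi$. If $\Delta$ is a nonzero constant, take $\psi(t)-\psi(t-1)$, whose integral is $\Delta$. In the remaining case $\Delta=c(t-t_*)$, and we take

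$$\chi(t)=\psi(t_*+t)-\tfrac12\psi(t_*+2t).$$

If this vanished identically, then $\psi(t_*+t)=2^{-i}\psi(t_*+2^it)\to ct_+$, a case already treated. In every case $\chi$ is nonzero and right-continuous, so $\chi$ or $-\chi$ is positive on an interval. ∎

If $p_-$ is nonconstant, one unit with output weight one and bias tending to $-\infty$ reproduces any affine function on the data, up to a constant and an arbitrarily small error. Thus one extra unit supplies the affine parts of all bumps together.

## 3 The planted lower bound

**Proposition 3.1.** If $0<e<\frac12$ and $m\alpha(1-H_2(e))<1$, then $\mathcal E_2\le e+o_{\mathbb P}(1)$. If $m\alpha<1$, then $\mathcal E_2=0$ with probability tending to one.

For the second assertion, put $e=(\log K)^{-2}$. In both cases fix a small $\epsilon>0$ and then a large $T$. Constants in this section may depend on them. Set

$$J=\lfloor(1-\epsilon)K/m\rfloor,\qquad \ell=\sqrt{\log K},\qquad \eta=e/(1-e).$$

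### 3.1 Equal shares of information

Let $z\in\mathbb R^J$ be standard Gaussian and $y$ an independent uniform sign. For widths $\delta_j\ge0$ with $\sum\delta_j=T$, put

$$S=\sum_j\chi(z_j/\delta_j)\mathbf 1\{|z_j|\le\ell\delta_j\},\qquad \bar S=S-\mathbb ES,$$

omitting terms of width zero. Let $G$ be continuous and nondecreasing, equal to $\eta$ on $(-\infty,3]$ and to $1$ on $[4,\infty)$. Define

$$\rho(y,z)=\frac{G(y\bar S)}{\mathbb E[G(y\bar S)\mid y]},\qquad \rho_j=\mathbb E[\rho\mid y,z_1,\dots,z_j],\qquad i_j=\mathbb E\Big[\rho\log\frac{\rho_j}{\rho_{j-1}}\Big].$$

Then $\rho_0=1$, $i_j\ge0$, and $\mathcal I:=\sum i_j=\mathbb E\rho\log\rho\le\log(1/\eta)$.

Each $i_j$ is continuous in the widths, by dominated convergence, and vanishes when $\delta_j=0$. Hence

$$\frac\delta T\longmapsto\Big(\frac{i_j+\epsilon\delta_j/T}{\mathcal I+\epsilon}\Big)_{j\le J}$$

is a continuous self-map of the simplex that sends each face into itself. Such a map is onto, by Brouwer's theorem. Choose widths whose image is the barycenter. In particular $\max\delta_j\to0$.

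Now $\operatorname{Var}S\to T\gamma(0)\int\chi^2$. By the Berry–Esseen theorem, $\mathbb P(\bar S\ge4)$ and $\mathbb P(\bar S\le-4)$ are as close to $\frac12$ as we wish when $T$ is large. We may therefore assume

$$\eta\le\rho\le3,\qquad \mathcal I\le(1-H_2(e))\log2+\epsilon,\qquad \mathbb E[\rho;\,y\bar S\le3]\le(1+\epsilon)e.\tag{3.1}$$

For small $\epsilon$ and large $K$, the hypothesis on $\alpha$ then gives

$$0<\delta_j\le C/K,\qquad Mi_j\le(1-2\epsilon)\,n\log K.\tag{3.2}$$

Let $\omega_j=z_j$ if $|z_j|\le\ell\delta_j$, and $\omega_j=\dagger$ otherwise. Then $\rho_j$ is a function of $y,\omega_1,\dots,\omega_j$, and $\pi_j:=\mathbb P(\omega_j\ne\dagger)\le C\ell/K$.

### 3.2 A wrong direction carries little information

Put $\sigma=K^{-1+\epsilon}$.

**Lemma 3.2.** Let $\tilde z=a\cdot z+(1-|a|^2)^{1/2}z_0$, where $z_0$ is an independent standard Gaussian and $|a|^2\le1-\sigma^2$. For $|s|\le1$ and large $K$, the law of $\omega$ given $\tilde z=s$ is within $K^{-\epsilon/2}$ of its unconditional law in total variation norm.

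*Proof.* For $A\subset\{1,\dots,J\}$, let $\mu_A$ be the law of $z_A$ restricted to the box $\{|z_i|\le\ell\delta_i,\ i\in A\}$. Its conditional version $\mu_A^s$ has density

$$\gamma_{1-|a_A|^2}(s-a_A\cdot z_A)/\gamma(s)$$

with respect to $\mu_A$. Treating $|a_A|^2\le\frac12$ and $|a_A|^2>\frac12$ separately, we see that this density differs from one by at most $C\sum_{i\in A}(a_i^2/\sigma+\ell/K)$.

By inclusion–exclusion, the law of $\omega$ on the event $\{i:\omega_i\ne\dagger\}=A_0$ is an alternating sum of marginals of the $\mu_A$ with $A\supset A_0$. The required distance is thus at most

$$\sum_A2^{|A|}\|\mu_A^s-\mu_A\|\le C\prod_j(1+2\pi_j)\sum_i\pi_i\Big(\frac{a_i^2}\sigma+\frac\ell K\Big)\le\frac{\exp(C\ell)}{K\sigma}.$$

Since $\exp(C\ell)=K^{o(1)}$, the lemma follows. ∎

Let $r_j(t)$ be $\rho_j/\rho_{j-1}$ with $z_j$ replaced by $t$. If $\tilde z$ were independent of $(y,z)$, then $\mathbb E\rho\,r_j(\tilde z)$ would equal one. The function $r_j$ is at most $3/\eta$, and does not depend on $t$ when $|t|>\ell\delta_j$. Subtracting that constant value and applying Lemma 3.2 gives

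$$\mathbb E\rho\,r_j(\tilde z)\le1+C\eta^{-1}\pi_jK^{-\epsilon/2}\le1+K^{-1-\epsilon/3}.\tag{3.3}$$

On $\{\omega_j=\dagger\}$ we have $|\rho_j-\rho_{j-1}|\le3\pi_j$. Hence also

$$\mathbb E\rho\log^2r_j(z_j)\le3\pi_j\log^2(3/\eta)+(3\pi_j/\eta)^2\le K^{-1+o(1)}.\tag{3.4}$$

### 3.3 Removing the planting

Let $\mathbb P$ be the true law of the data $\mathcal D=(x_r,y_r)_{r\le M}$. Under a second law $\mathbb Q$, draw a uniform orthonormal frame $U=(u_1,\dots,u_J)$ in $\mathbb R^n$. Then draw independent rows with density $\rho(y,U^{\mathsf T}x)$ relative to the true row law. In terms of relative entropy and mutual information,

$$\operatorname{Ent}(\mathbb Q_{\mathcal D}\mid\mathbb P)=M\mathcal I-\mathsf I(U;\mathcal D)=\sum_j\big\{Mi_j-\mathsf I(u_j;\mathcal D\mid u_{<j})\big\}.\tag{3.5}$$

Given $u_{<j}$, let $\tilde u$ be a copy of $u_j$ independent of everything else. Put

$$\Xi_j(u)=\min\Big\{Mi_j,\ \sum_{r\le M}\log r_j(u\cdot x_r)\Big\},$$

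where the $r$th term uses the label and earlier fields of row $r$. The variational formula for entropy gives

$$\mathsf I(u_j;\mathcal D\mid u_{<j})\ge\mathbb E_{\mathbb Q}\Xi_j(u_j)-\log\mathbb E_{\mathbb Q}\exp\Xi_j(\tilde u).$$

By (3.4), the first term is at least $Mi_j-(MK^{-1+o(1)})^{1/2}$.

For the second, write $\tilde u$ as the normalized sum of standard Gaussian vectors $g_1\in\operatorname{span}(U)^\perp$ and $g_2\in\operatorname{span}(u_j,\dots,u_J)$. Then

$$\mathbb Q\big(\operatorname{dist}(\tilde u,\operatorname{span}U)<\sigma\big)\le\mathbb E\exp\Big(\frac{|g_2|^2}4-\frac{1-\sigma^2}{4\sigma^2}|g_1|^2\Big)\le2^{n/2}\sigma^{n-J}.$$

By (3.2) and $J=o(n)$, this is at most $\exp(-Mi_j)$. Off this event we condition on $(U,\tilde u)$ and apply (3.3) to each row. Thus

$$\mathbb E_{\mathbb Q}\exp\Xi_j(\tilde u)\le1+\exp(MK^{-1-\epsilon/3}).$$

Summing in (3.5) and using $M\ge K^2$, we obtain

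$$\operatorname{Ent}(\mathbb Q_{\mathcal D}\mid\mathbb P)\le MK^{-\epsilon/4}.\tag{3.6}$$

Define $f_U(x)=\sum_j\chi(u_j\cdot x/\delta_j)-\mathbb ES$, and let $Y$ be the minimum over frames of $\#\{r:y_rf_U(x_r)<2\}$. Removing the truncation changes $S$ by at most $T\int_{|t|>\ell}|\chi|\le(\log K)^{-2}$ in $L^1$. So (3.1) gives

$$\mathbb E_{\mathbb Q}Y\le M\big((1+\epsilon)e+3(\log K)^{-2}\big).$$

Changing one row changes $Y$ by at most one, so $\log\mathbb E_{\mathbb P}\exp(\lambda(Y-\mathbb E_{\mathbb P}Y))\le\lambda^2M/8$ for all real $\lambda$. The variational formula now yields

$$\mathbb E_{\mathbb P}Y\le\mathbb E_{\mathbb Q}Y+\big(\tfrac M2\operatorname{Ent}(\mathbb Q_{\mathcal D}\mid\mathbb P)\big)^{1/2}.$$

By (3.6) and concentration, with $\mathbb P$-probability tending to one,

$$Y\le M\big((1+\epsilon)e+4(\log K)^{-2}\big).$$

Lemma 2.2 realizes $f_U$ on the data, to any accuracy, with $mJ+1$ units and bounded output weights. Letting $\epsilon\downarrow0$ proves the first assertion of Proposition 3.1.

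### 3.4 Repairing the remaining patterns

When $e=(\log K)^{-2}$, we have $Y=O(nK/\log K)$. We finish by Baum's construction. Divide the offending patterns into $O(K/\log K)$ groups, each having at most $n$ members and a common label $y$.

Almost surely, each group has an affine function $L$ that vanishes on it and at no other pattern. Choose $t_0$ with $\chi(t_0)>0$, and add the term $yCK\chi(t_0+\lambda L(x))$. Since $|f_U|=O(K)$, a large constant $C$ corrects the group. As $\lambda\to\infty$, the effect on all other patterns vanishes. These terms use $o(K)$ further units, with output weights $O(K)$. Proposition 3.1 is proved.

## 4 Clusters of nearly parallel units

In this section and the next, $x$ is a standard Gaussian vector of any dimension and $B=\log K$. Fix an integer $D\ge1$ and positive $p,C_1,\epsilon$. We study

$$f(x)=Q(x)+\sum_kh_k(v_k\cdot x-b_k),\qquad\sum_kv_kv_k^{\mathsf T}\preceq p\,\mathrm{Id},\tag{4.1}$$

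with at most $K$ terms, unit vectors $v_k$, and a polynomial $Q$ of degree at most $D$. There are two types.

* **Type I.** Here $p<D+2$ and $h_k(t)=a_kt_+^D$.
* **Type II.** Here $p<2$ and $h_k(t)=Q_k(t)\mathbf 1_{t>0}+r_k(t)$, with $\deg Q_k\le D$. For some $\theta\le K^{-\epsilon/2}$,
$$|r_k(t)|\le C_1\mathbf 1_{|t|\le\theta}\sup_{|s|\le\theta}|Q_k(s)|.$$

Constants $c,C$ depend only on $D,p,C_1,\epsilon$. All statements are for large $K$, and $o(1)$ is uniform over the functions of the given type.

### 4.1 Clusters and crossing probabilities

Assume in this section that every $|b_k|\le B$. In type II, each unit is its own *cluster*. In type I, link $k$ and $l$ when $(v_k,b_k)$ is within $1/B$ of $\pm(v_l,b_l)$, and let the clusters be the connected components.

A connected set of $D+2$ units would give $\sum_l(v_k\cdot v_l)^2\ge D+2-o(1)>p$. So a cluster has at most $D+1$ units. Reversing the sign of $(v_k,b_k)$ changes only $a_k$ and $Q$. We may therefore assume that the pairs $(v_k,b_k)$ in a cluster lie within $D/B$ of each other.

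Let $h_I$ be the sum of the units in a cluster $I$, and discard clusters with $h_I=0$. Put $\rho_{II'}=\max_{k\in I,\,l\in I'}|v_k\cdot v_l|$. By (4.1),

$$\sum_{I'}\rho_{II'}^2\le C.\tag{4.2}$$

For $\sigma\in\{B^{-6},B^{-7}\}$, write $x=u+\sigma\zeta$, where $u$ and $\zeta$ are independent centered Gaussian vectors and $\zeta$ is standard. Fix a member $(v,b)$ of each cluster and define

$$\xi_k=\frac{v_k\cdot u-b_k}\sigma,\qquad q_I=\sigma\gamma(b),\qquad E_I(\lambda)=\Big\{\min_{k\in I}|\xi_k|\le\lambda\Big\}.$$

**Lemma 4.1.**

(a) $\mathbb P(E_I(1))\le Cq_I$. There are polynomials $Q_{I,u}$ of degree at most $D$ such that $h_I(x)\ne Q_{I,u}(\zeta)$ has probability at most $Cq_I$. The part of this event outside $E_I(\lambda)$ has probability at most $Cq_Ie^{-\lambda}$.

(b) For $I\ne I'$, $\mathbb P(E_I(B)\cap E_{I'}(B))\le CB^{-3}\min(q_I,q_{I'})$.

(c) For fixed $\lambda\ge1$ and weights $0\le\alpha_I\le1$,

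$$\sum_{I\ne I'}\alpha_I\alpha_{I'}\mathbb P(E_I(\lambda)\cap E_{I'}(\lambda))\le C\lambda^2\Big(\sum\alpha_Iq_I\Big)^2+o(1)\sum\alpha_Iq_I.$$

*Proof.* For $k\in I$, the density of $\xi_k$ at $s$ is at most $Cq_Ie^{\sigma B|s|}$. Unless $|v_k\cdot\zeta|\ge|\xi_k|-1$, the unit equals the polynomial piece selected by the sign of $\xi_k$. Integrating this Gaussian tail proves (a).

Take $k\in I$ and $l\in I'\ne I$, oriented so that $v_k\cdot v_l\ge0$. Let $\delta=|v_k-v_l|$ and $1\le\lambda\le B$, and condition on $\xi_k=s$ with $|s|\le\lambda$. Then $v_l\cdot u-b_l$ is Gaussian with standard deviation at least $\delta/2$ and mean $(1-\delta^2/2)(b_k+\sigma s)-b_l$.

The case $\delta<1/(2B)$ occurs only in type I. There the absence of a link forces the mean to exceed $1/(2B)$ in absolute value. In either case the conditional density on $[-\sigma B,\sigma B]$ is at most $CB$. Hence

$$\mathbb P(|\xi_k|\le\lambda,\ |\xi_l|\le\lambda)\le C\lambda^2\sigma Bq_I,\tag{4.3}$$

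which gives (b).

If $|v_k\cdot v_l|\le B^{-2}$, the bivariate Gaussian density gives the better bound $C\lambda^2q_Iq_{I'}$. By (4.2), each $I$ has at most $CB^4$ clusters $I'$ with $\rho_{II'}>B^{-2}$. Using (4.3) for those pairs, and $\sigma B^5\to0$, proves (c). ∎

### 4.2 The size of a cluster

Put $j=2D+2$. For functions of $\zeta$, let $\langle\cdot,\cdot\rangle_{(i)}$ and $\|\cdot\|_{(i)}$ denote the inner product and norm of their Hermite components of degree $i$. Set $\|F\|_*^2=\sum_{i\ge j}\|F\|_{(i)}^2$. Regard $h_I(u+\sigma\zeta)$ as a function of $\zeta$, and define the following functions of $u$:

$$N_I=\|h_I\|_*,\qquad L_I=\|h_I\|_{(j)}.$$

The next lemma says that a cluster behaves like a jump of size $A_I$ occurring with probability $q_I$, and that the jump does not grow at a finer scale.

**Lemma 4.2.** There are numbers $A_I=A_I(\sigma)>0$ with these properties.

(i) $A_I(B^{-7})\le CA_I(B^{-6})$.

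(ii) $\mathbb EN_I^2\le Cq_IA_I^2$, and $\mathbb EN_IN_{I'}\le o(1)A_IA_{I'}\sqrt{q_Iq_{I'}}$ for $I\ne I'$.

(iii) The event $\mathcal G_I=E_I(1)\cap\{L_I\ge cA_I\}$ has probability at least $cq_I$.

(iv) For $i\ge j$ and every $u$, $|\langle h_I,h_{I'}\rangle_{(i)}|\le C\rho_{II'}^2\|h_I\|_{(i)}\|h_{I'}\|_{(i)}$.

We use Kergin interpolation in Micchelli's form [11, 13]. If $r\le D$ and $F$ is of class $C^D$, then

$$\vartheta\longmapsto\sum_{s=0}^r\int_{\substack{t_0+\dots+t_s=1\\ t_i\ge0}}\nabla^sF\Big(\sum_it_i\vartheta_i\Big)[\vartheta-\vartheta_0,\dots,\vartheta-\vartheta_{s-1}]\,dt_1\cdots dt_s$$

is a polynomial that agrees with $F$ at $\vartheta_0,\dots,\vartheta_r$. Suppose a signed measure $\mu$ has at most $D+1$ atoms, in dimension at most $D+1$, with support of diameter at most $D$. Integrating the interpolant gives

$$\Big|\int F\,d\mu\Big|\le C[\mu]\max_{s\le D}\sup_{\operatorname{conv}\operatorname{supp}\mu}\|\nabla^sF\|,\qquad[\mu]:=\sum_{s\le D}\Big\|\int(\vartheta-\vartheta_0)^{\otimes s}d\mu\Big\|,\tag{4.4}$$

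where $\vartheta_0$ is one of the atoms. This is where the bound on cluster size is used.

*Proof of Lemma 4.2 in type I.* For $l\in I$, write $\nu_l=v\cdot v_l$ and

$$v_l\cdot x-b_l=\nu_l\big((v+e_l)\cdot x-\beta_l\big),\qquad e_l\perp v.$$

Then $\frac12\le\nu_l\le1$ and $|e_l|+|\beta_l-b|\le C/B$. Place mass $a_l\nu_l^D$ at the point $\vartheta_l=(e_l,\beta_l)/\sigma$. Link these points at distance at most one, and call the connected components *blocks*. Define $A_I$ as $\sigma^D$ times the largest $[\mu]$ among the block measures. It is positive by (4.4), since $h_I\ne0$.

(i) Let $\sigma_1=B^{-7}$ and $\sigma=B^{-6}$. A block at scale $\sigma_1$ lies inside a block at scale $\sigma$. In the finer coordinates it is at distance more than one from the other atoms. Each of its moments is therefore the integral, over the larger block, of a monomial times a smooth cutoff, with bounded derivatives in the finer coordinates. In the coarser coordinates the derivatives of order at most $D$ are $O((\sigma/\sigma_1)^D)$. Apply (4.4) and multiply by $\sigma_1^D$.

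(ii) Let $Z$ be the projection of $u$ onto the span of the $e_l$. It is independent of $v\cdot u$. For $\vartheta=(e,\beta)/\sigma$, put

$$\xi_\vartheta=\frac{v\cdot u}\sigma+\vartheta\cdot(Z,-1),\qquad F(\vartheta)=\big(\xi_\vartheta+(v+e)\cdot\zeta\big)_+^D.$$

A block with measure $\mu$ contributes $\sigma^D\int F\,d\mu$ to $h_I$. The map $F$ is $C^D$ with values in $L^2(\zeta)$. Each derivative of order at most $D$ agrees with a polynomial of degree at most $D$ in $\zeta$, unless $|(v+e)\cdot\zeta|\ge|\xi_\vartheta|$. Its seminorm $\|\cdot\|_*$ is therefore at most $C(1+|Z|)^De^{-|\xi_\vartheta|}$.

On the convex hull of a block containing $k$, we have $|\xi_\vartheta|\ge|\xi_k|-C(1+|Z|)$. By (4.4), applied to scalar projections of $F$, that block has seminorm at most

$$CA_Ie^{C|Z|}e^{-|\xi_k|}.\tag{4.5}$$

Since $|\beta_k||e_k|\le C$, the density of $\xi_k$ at $s$ given $Z$ is at most $Cq_Ie^{C|Z|+|s|/2}$. Integrating (4.5) gives

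$$\mathbb EN_I^2\le Cq_IA_I^2,\qquad\mathbb EN_I^4\le Cq_IA_I^4,\qquad\mathbb E[N_I^2;E_I(B)^c]\le Ce^{-B}q_IA_I^2.\tag{4.6}$$

To bound $\mathbb EN_IN_{I'}$, use Hölder's inequality and Lemma 4.1(b) on $E_I(B)\cap E_{I'}(B)$. Off that event use Cauchy–Schwarz and the last bound in (4.6).

(iii) If no constant works, there is a sequence of clusters, with $K\to\infty$, such that $\mathbb P(E_I(1),\,L_I\ge c_KA_I)\le c_Kq_I$ and $c_K\to0$. Translate an atom $\vartheta_k$ of a maximal block to the origin, and multiply all masses by $\sigma^D/A_I$.

Pass to a subsequence on which $Z$ has fixed dimension and each block either stays bounded or escapes to infinity. By (4.4), we may assume that the bounded blocks converge to compactly supported distributions. Their supports are disjoint. The maximal block has $[\mu]=1$, so its limit is nonzero. Hence the sum $\mu_\infty$ of the limits is nonzero.

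Let $\mathrm{He}_j$ be the monic Hermite polynomial. Gaussian integration by parts gives

$$\mathbb E_\zeta\big[F(\vartheta)\,\mathrm{He}_j(v\cdot\zeta)\big]=D!\,\gamma_{1+|e|^2}^{(j-D-1)}(\xi_\vartheta).$$

Put $s=\xi_k/\nu_k$. As a function of $(s,Z)$, the quantity $A_I^{-1}\mathbb E_\zeta[h_I\,\mathrm{He}_j(v\cdot\zeta)]$ converges locally in measure to

$$\Phi(s,Z)=D!\,\big\langle\mu_\infty,\ \gamma^{(j-D-1)}(s+\vartheta\cdot(Z,-1))\big\rangle.$$

Indeed, on an escaping block $|\xi_\vartheta|\to\infty$ locally in measure, so (4.5) makes its contribution vanish.

The function $\Phi$ is real analytic. If it vanished identically, its Fourier transform in $s$ would give $\hat\mu_\infty(tZ,-t)=0$ for all $t\ne0$ and all $Z$. This would force $\mu_\infty=0$. So $|\Phi|$ is bounded below on a subset of $\{|s|\le1,|Z|\le1\}$ of positive measure. The density of $(s,Z)$ there is at least $cq_I$. Since $\sqrt{j!}\,L_I\ge|\mathbb E_\zeta[h_I\,\mathrm{He}_j(v\cdot\zeta)]|$, we have a contradiction.

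(iv) For $\rho_{II'}>\frac12$, use Cauchy–Schwarz. Otherwise identify the degree-$i$ component of $h_I$ isometrically with a tensor $\int(v+e)^{\otimes i}d\mu(e)$, where $\mu$ is a signed measure on the $e_l$. Its squared norm is

$$\iint(1+e\cdot e')^i\,d\mu\,d\mu=\sum_s\binom is\Big\|\int e^{\otimes s}d\mu\Big\|^2\ge c[\mu]^2.$$

The inner product in question is $\iint((v+e)\cdot(v'+e'))^i\,d\mu\,d\mu'$. On the product of the two convex hulls, derivatives of the integrand of total order at most $2D$ are bounded by

$$Ci^{2D}(\tfrac32\rho_{II'})^{i-2D}\le C\rho_{II'}^2.$$

Apply (4.4) in each variable. ∎

*Proof of Lemma 4.2 in type II.* For $I=\{k\}$, take $A_I=\sup_{|t|\le\sigma}|Q_k(t)|$. Property (i) is immediate. Property (iv) holds because the degree-$i$ components of two units have correlation $\pm(v_k\cdot v_l)^i$.

The unit differs from a polynomial only when $|v_k\cdot\zeta|\ge|\xi_k|-1$, and then by at most $CA_I(1+|v_k\cdot\zeta|)^D$. Thus (4.5) holds with $Z=0$, and (ii) follows as before.

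For (iii), pass to a nonzero limit $\hat Q$ of $Q_k(\sigma\,\cdot)/A_I$. The remainder $r_k$ contributes $O(\theta/\sigma)=o(1)$ to the normalized Hermite coefficient. The limit $\Phi$ is now the $j$th derivative of $(\hat Q\mathbf 1_{(0,\infty)})*\gamma$. It is analytic, and it is nonzero because $\hat Q\mathbf 1_{(0,\infty)}$ is not a polynomial. The same contradiction follows. ∎

By (iv) and (4.2), for every set $\mathcal T$ of clusters the sum $h_{\mathcal T}=\sum_{I\in\mathcal T}h_I$ satisfies

$$\|h_{\mathcal T}\|_*^2\le C\sum_{\mathcal T}N_I^2,\qquad\|h_{\mathcal T}\|_{(j)}^2\ge\sum_{\mathcal T}L_I^2-C\sum_{I\ne I'\in\mathcal T}\rho_{II'}^2N_IN_{I'}.\tag{4.7}$$

## 5 Noise stability below the cancellation number

For $0\preceq\Sigma\preceq\mathrm{Id}$, let $u\sim N(0,\mathrm{Id}-\Sigma)$, and let $\zeta,\zeta'$ be independent standard Gaussian vectors. Define $\mathrm{NS}_\Sigma(f)$ as the probability that exactly one of $f(u+\Sigma^{1/2}\zeta)$ and $f(u+\Sigma^{1/2}\zeta')$ is positive. It equals $2\,\mathbb E\operatorname{Var}(\mathbf 1_{f>0}\mid u)$, and is therefore nondecreasing in $\Sigma$.

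**Proposition 5.1.** There is a constant $J_0$ such that, for large $K$, every function of type I, or of type II with $\theta\le K^{-\epsilon}$, satisfies $\mathrm{NS}_{B^{-16J_0}\mathrm{Id}}(f)\le\epsilon$.

We need two facts about a nonzero polynomial $P$ of degree at most $j$ in standard Gaussians. Hypercontractivity gives $\|P\|_4\le3^{j/2}\|P\|_2$. The Carbery–Wright inequality [5] gives $\mathbb P(|P|\le s\|P\|_2)\le Cjs^{1/j}$.

The first implies that, whenever $F\in L^2$ and $\|F\|_{(j)}>0$,

$$\mathbb P\big(|F|\ge\tfrac12\|F\|_{(j)}\big)\ge c\big(\|F\|_{(j)}/\|F\|_*\big)^4.\tag{5.1}$$

To see this, let $P$ be the projection of $F$ onto degrees at most $j$. Then

$$\|P\|_2^2=\mathbb EFP\le\tfrac12\|P\|_2^2+\|F\|_2\|P\|_4\,\mathbb P(|F|\ge\tfrac12\|P\|_2)^{1/4}.$$

Now use $\|P\|_2\ge\|F\|_{(j)}$ and $\|F\|_2^2\le\|P\|_2^2+\|F\|_*^2$. Note that adding a polynomial of degree less than $j$ to $F$ changes neither seminorm in (5.1).

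### 5.1 One refinement decides the sign with positive probability

**Lemma 5.2.** Let $f$ be of type I or II. Write $x=u'+B^{-8}\zeta'$ with independent Gaussian terms and $\zeta'$ standard, and put $\pi=\mathbb P(f>0\mid u')$. With probability at least $c$, we have $\min(\pi,1-\pi)=o(1)$.

*Proof.* Outside an event of probability $o(1)$, all units with $|b_k|>B$ agree with polynomials. Absorbing them into $Q$ changes $\pi$ by $o(1)$ in $L^1$. We may thus use Section 4, first with $\sigma=B^{-6}$.

Fix a small constant $\kappa$. Constants in the two cases below do not depend on it. Order the clusters by decreasing $A_I$. Let the head $\mathcal H$ be the shortest initial segment with $\sum_{\mathcal H}q_I\ge\kappa$, and let $\mathcal T$ be the rest. Then $\sum_{\mathcal H}q_I\le2\kappa$. Put

$$t_0=\min_{\mathcal H}A_I,\qquad V=\sum_{\mathcal T}q_IA_I^2,\qquad t^2=\max(t_0^2,V).$$

If no such segment exists, put all clusters in the head and set $t=V=0$. We first prove that

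$$\mathbb P(|f|\ge c't)\ge c'\tag{5.2}$$

for a constant $c'>0$. This is trivial when $t=0$.

*The case $V\ge t_0^2$.* For $I\in\mathcal T$, the weights $\alpha_I=A_I^2/V$ are at most one and satisfy $\sum\alpha_Iq_I=1$. The variable $\sum_{\mathcal T}\alpha_I\mathbf 1_{\mathcal G_I}$ has mean at least $c$, by Lemma 4.2(iii), and second moment at most $C$, by Lemma 4.1. The Paley–Zygmund inequality gives $\sum_{\mathcal T}L_I^2\ge cV$ with probability at least $c$.

By Lemma 4.2(ii) and (4.2), the cross term in (4.7) has mean $o(V)$, and $\mathbb E\sum_{\mathcal T}N_I^2\le CV$. So with probability at least $c$,

$$\|h_{\mathcal T}\|_{(j)}\ge ct,\qquad\|h_{\mathcal T}\|_*\le Ct.$$

Let $F$ be $f$ with each head cluster replaced by $Q_{I,u}$. Applying (5.1) conditionally on $u$ gives $\mathbb P(|F|\ge ct)\ge c$. Since $\mathbb P(F\ne f)\le C\kappa$, a small $\kappa$ gives (5.2).

*The case $V<t_0^2$.* Put $\lambda=\kappa^{-1/4}$, and fix a large $C_2$ and a small $c_2$. For $I\in\mathcal H$, let $\Omega_I$ be the part of $\mathcal G_I$ on which no $E_{I'}(\lambda)$ with $I'\in\mathcal H\setminus\{I\}$ occurs, and on which

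$$N_I\le C_2A_I,\qquad\sum_{\mathcal T}N_{I'}^2\le t^2/\kappa^2,\qquad N_I\sum_{I'\in\mathcal T}\rho_{II'}^2N_{I'}\le c_2A_I^2.$$

These events are disjoint. By Markov's inequality, the failure probabilities of the last condition sum over $I\in\mathcal H$ to at most

$$o(1)\sum_{I\in\mathcal H,\,I'\in\mathcal T}\rho_{II'}^2\sqrt{q_Iq_{I'}}\,A_{I'}/t_0\le o(1)\sqrt{\kappa V}/t_0=o(1).$$

Lemmas 4.1(c) and 4.2 therefore give

$$\sum_{\mathcal H}\mathbb P(\Omega_I)\ge c\kappa-C\lambda^2\kappa^2-C\kappa/C_2^2-C\kappa^2-o(1)\ge c\kappa/2.$$

On $\Omega_I$, let $F$ be $f$ with the other head clusters replaced by their polynomials. By Lemma 4.2(iv),

$$\|F\|_{(j)}^2\ge L_I^2-Cc_2A_I^2\ge cA_I^2,\qquad\|F\|_*^2\le CA_I^2/\kappa^2.$$

Thus (5.1) gives $|F|\ge ct$ with conditional probability at least $c\kappa^4$. By Lemma 4.1(a), the replacements fail on $\bigcup\Omega_I$ with probability at most $C\kappa e^{-\lambda}$. Hence

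$$\mathbb P(|f|\ge ct)\ge c\kappa^5-C\kappa e^{-\lambda},$$

which is positive for small $\kappa$. This proves (5.2).

*Passing to the finer scale.* Now write $x=u_1+B^{-7}\zeta$. Every $q_I$ is divided by $B$, and every $A_I$ grows by at most a constant factor. The head agrees with a polynomial outside an event of probability $C/B$, and $\mathbb E\|h_{\mathcal T}\|_*^2\le Ct^2/B$. So there are polynomials $P_{u_1}$ of degree less than $j$ such that

$$|f(x)-P_{u_1}(\zeta)|\le B^{-1/4}t$$

with probability $1-o(1)$.

Split $\zeta=\zeta_0+B^{-1}\zeta'$, so that $u'=u_1+B^{-7}\zeta_0$. Resample $\zeta'$ to obtain $\tilde\zeta$ and $\tilde x$. Conditionally on $u_1$, the Hermite expansion gives

$$\mathbb E\big(P_{u_1}(\zeta)-P_{u_1}(\tilde\zeta)\big)^2\le2jB^{-2}\|P_{u_1}\|_2^2.$$

With the Carbery–Wright inequality, this shows that $|P_{u_1}(\zeta)-P_{u_1}(\tilde\zeta)|\le\frac12|P_{u_1}(\zeta)|$ with probability $1-o(1)$. Consequently

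$$\mathbb E\big[\min(\pi,1-\pi);\,|f(x)|\ge c't\big]\le\mathbb P\big(|f(x)|\ge c't,\ \mathbf 1_{f(x)>0}\ne\mathbf 1_{f(\tilde x)>0}\big)=o(1).$$

Together with (5.2), this proves the lemma. ∎

### 5.2 Iteration

*Proof of Proposition 5.1.* Reveal $x$ in independent Gaussian increments, leaving noise of standard deviation $B^{-8i}$ after step $i$. Let $\pi_i$ be the conditional probability that $f>0$ after that step.

As a function of the standardized remaining noise, $f$ has the same type and the same directions. In type II, $\theta$ becomes $B^{8i}\theta$, which is at most $K^{-\epsilon/2}$ for bounded $i$. Lemma 5.2 therefore applies at every step, conditionally on the past.

The process $\min(\pi_i,1-\pi_i)$ is a supermartingale. Stop it when it first falls below the $o(1)$ of Lemma 5.2. This gives

$$\mathbb E\min(\pi_{J_0},1-\pi_{J_0})\le(1-c)^{J_0}+o(1).$$

The noise sensitivity is at most twice the left side. Choose $J_0$ large. ∎

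## 6 The entropy upper bound

Fix a small $\epsilon>0$.

### 6.1 Spline approximation and counting

If $\phi$ is piecewise polynomial, put $\phi_K=\phi$. Otherwise $\Lambda$ is finite. Partition $[-K^\epsilon,K^\epsilon]$ into intervals of length between $K^{-\epsilon}$ and $2K^{-\epsilon}$, with the singular points of $\phi$ among the endpoints. Let $\phi_K$ be a Taylor polynomial of fixed large degree $D$ on each interval, and $p_\pm$ outside. Then $\|\phi-\phi_K\|_\infty\le K^{-\Lambda-2}$.

Replacing $\phi$ by $\phi_K$ preserves the sign of $f$ at every pattern with $y_rf(x_r)\ge1$. It thus suffices to bound the classification error of $\phi_K$-networks with unrestricted parameters. In the rest of the proof, "network" has this meaning.

The activation $\phi_K$ has $R\le3K^{2\epsilon}$ knots, at mutual distance at least $K^{-\epsilon}$. In class (A), with $\Delta=p_+-p_-$,

$$|\phi_K(t)-p_-(t)-\Delta(t)\mathbf 1_{t>0}|\le C\mathbf 1_{|t|\le K^\epsilon}.\tag{6.1}$$

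Warren's theorem [23] states that $M$ polynomials of degree at most $D'$ in $W\le M$ variables have at most $(CD'M/W)^W$ sign patterns. Let $\Pi_n(M)$ be the largest number of subsets of $M$ points in $\mathbb R^n$ cut out by the sets $\{f>0\}$. Apply the theorem first to locate each field relative to the knots. Then apply it to the outputs, which have become polynomials in the $W=(n+2)K+1$ parameters. For $M\ge W$,

$$\Pi_n(M)\le(CMR/n)^{(n+1)K}(CM/W)^W.\tag{6.2}$$

In particular, if $M$ is of order $nK\log K$, then

$$\log\Pi_n(M)\le(1+2\epsilon+o(1))\,nK\log K.\tag{6.3}$$

Define the distance between two networks as the Gaussian measure of the symmetric difference of their positivity sets. If $N_0$ networks on $\mathbb R^K$ are at mutual distance greater than $\epsilon$, then $\lceil2\epsilon^{-1}\log N_0\rceil$ Gaussian points distinguish all of them with positive probability. By (6.2) with $n=K$, this forces $\log N_0\le CK^2\log K$. Hence

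$$\text{the networks on }\mathbb R^K\text{ have an }\epsilon\text{-net of size at most }\exp(CK^2\log K).\tag{6.4}$$

### 6.2 Choosing the directions to record

**Lemma 6.1.** Suppose $m\ge2$ and $K$ is large. For every network $f$ on $\mathbb R^K$ there is $0\prec\Sigma\preceq\mathrm{Id}$ with

$$\mathrm{NS}_\Sigma(f)\le2\epsilon,\qquad-\tfrac12\log\det\Sigma\le(1/m+14\epsilon)K\log K.$$

*Proof.* Absorb the units with $w_k=0$ into $a_0$. Define $p<m$ by $1/p=1/m+\epsilon$. Choose bounded nondecreasing $C^1$ functions $\Psi_k$ such that

$$\Psi_k'\ge1/p\ \text{ on }\big[\log|w_k|-(1+3\epsilon)\log K,\ \log|w_k|\big],\qquad\Psi_k'\ge2\ \text{ on }[-2\epsilon\log K,\ 2\epsilon\log K].$$

Each may be taken to have oscillation at most $(1/m+13\epsilon)\log K$. With $s_k=|\Sigma^{1/2}w_k|$, minimize

$$-\tfrac12\log\det\Sigma+\sum_k\Psi_k(\log s_k)\tag{6.5}$$

over $0\prec\Sigma\preceq\mathrm{Id}$. The first term diverges at singular matrices, so a minimizer $\Sigma_0$ exists. Comparison with the identity gives

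$$-\tfrac12\log\det\Sigma_0\le(1/m+13\epsilon)K\log K.$$

Put $v_k=\Sigma_0^{1/2}w_k/s_k$. For a unit vector $a$, differentiate (6.5) along $\Sigma_0^{1/2}(\mathrm{Id}-taa^{\mathsf T})\Sigma_0^{1/2}$ at $t=0^+$. Minimality gives

$$\sum_k\Psi_k'(\log s_k)\,v_kv_k^{\mathsf T}\preceq\mathrm{Id}.\tag{6.6}$$

Call a unit *frozen* if $s_k<|w_k|K^{-1-3\epsilon}$. By (6.6), the other units satisfy $\sum v_kv_k^{\mathsf T}\preceq p\,\mathrm{Id}$, and no $s_k$ lies in $[K^{-2\epsilon},K^{2\epsilon}]$.

Write $x=u+\Sigma_0^{1/2}\zeta$. The field of a frozen unit crosses a knot between $u$ and $x$ with probability at most $CRs_k/|w_k|$. Outside an event of probability $CK^{-\epsilon}$, all frozen units therefore agree with polynomials in $\zeta$ determined by $u$.

If $m\ge3$, the remaining units give a function of $\zeta$ of type I with $D=m-2$.

If $m=2$, they give a function of type II with $\theta=K^{-\epsilon}$, for the following reasons. When $s_k>K^{2\epsilon}$, use (6.1) with $Q_k(t)=a_k\Delta(s_kt)$. The bound on the remainder holds because $\Delta\ne0$. When $s_k<K^{-2\epsilon}$, the knots are at least $K^\epsilon$ apart in the variable $v_k\cdot\zeta$. At most one lies in $[-B,B]$. Ignoring the others, for all such units, changes $f$ on an event of probability $o(1)$.

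Apply Proposition 5.1 conditionally on $u$, and take $\Sigma=B^{-16J_0}\Sigma_0$. Then $\mathrm{NS}_\Sigma(f)\le\epsilon+o(1)$, and the log determinant changes by $O(K\log\log K)$. ∎

### 6.3 Covering the frames

**Proposition 6.2.** If $m\ge2$, $K\to\infty$ and $K=o(n)$, the networks on $\mathbb R^n$ have a $3\epsilon$-net $\mathcal N$ with

$$\log|\mathcal N|\le(1/m+15\epsilon)\,nK\log K.$$

*Proof.* Write a network as $f(U^{\mathsf T}x)$, where $U$ is an orthonormal $n\times K$ frame and $f$ is a network on $\mathbb R^K$. Take $\Sigma$ from Lemma 6.1. Rotate $\mathbb R^K$ to make it diagonal, and round its entries down to powers of two. This changes the log determinant by $O(K)$, does not increase the noise sensitivity, and leaves $\exp(O(K\log K))$ possible matrices $\Sigma$.

Let $\mathcal B$ be the operator-norm unit ball of $n\times K$ matrices. The body $\mathcal B\Sigma^{1/2}$ lies in $\mathcal B$ and has relative volume $(\det\Sigma)^{n/2}$. A volume argument covers $\mathcal B$ by at most $3^{nK}(\det\Sigma)^{-n/2}$ of its translates.

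Let $U_0$ be the center of a translate containing $U$, and let $E$ be a $K$-dimensional subspace, chosen from $U_0$ alone, that contains its range. Then

$$U^{\mathsf T}P_{E^\perp}U\preceq(U-U_0)^{\mathsf T}(U-U_0)\preceq\Sigma.$$

Thus $U^{\mathsf T}x$ is $U^{\mathsf T}P_Ex$ plus independent noise of covariance at most $\Sigma$. By monotonicity of $\mathrm{NS}$ and Fubini's theorem, there is a fixed vector $\zeta'$ for which $f(U^{\mathsf T}P_Ex+\zeta')$ is within distance $2\epsilon$ of the original network.

This function is a network on $E$. Approximate it using (6.4). The cost $CK^2\log K$ is negligible because $K=o(n)$. ∎

## 7 Proof of the main theorem

Proposition 3.1 gives part (i) and the bound $\mathcal E_\Lambda\le e_*+o_{\mathbb P}(1)$ in part (ii). It remains to prove that $\mathcal E_\Lambda\ge e_*-2\tau$ with probability tending to one, for each $0<\tau<e_*/2$.

A sign vector independent of the labels makes at most $(e_*-\tau)M$ errors with probability at most $2^{-M(1-H_2(e_*-\tau))}$. By (2.1), this is at most

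$$\exp\big(-(1/m+c_\tau)\,nK\log K\big)\tag{7.1}$$

for some $c_\tau>0$. Take $\epsilon<c_\tau/16$. If $m=1$, a union bound using (6.3) finishes the proof.

Suppose $m\ge2$. By (7.1) and Proposition 6.2, with probability tending to one every member of $\mathcal N$ makes more than $(e_*-\tau)M$ errors. We must rule out two networks within distance $3\epsilon$ whose positivity sets differ on at least $\tau M$ patterns.

Let $k=\lfloor1/(6\epsilon)\rfloor$, and draw $kM$ further Gaussian points. If such a pair exists, then with conditional probability at least $\frac12$ it differs on at most $M$ of the new points. It then differs on at most $2M$ points in all.

Condition on the unordered set of $(k+1)M$ points. A given subset of size at most $2M$ has at least $\tau M$ members among the original patterns with probability at most $4^M(k+1)^{-\tau M}$. The probability that such a pair exists is therefore at most

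$$2\,\Pi_n((k+1)M)^2\,4^M(k+1)^{-\tau M}.$$

By (6.3), $\log\Pi_n((k+1)M)\le2M/\alpha$ for large $K$, and this constant does not depend on $\epsilon$. The displayed bound thus tends to zero once $\epsilon$ is small enough in terms of $\tau$ and $\alpha$. Every network then makes at least $(e_*-2\tau)M$ errors. Theorem 2.1 is proved. ∎

## A Activation and width scope

**Some tail condition is necessary.** Take $\phi(t)=\sin t$. For fixed $w\ne0$, the numbers $w\cdot x_r$ are almost surely rationally independent. Kronecker's theorem gives a $t$ with $2y_r\sin(t\,w\cdot x_r)\ge1$ for every $r$. One unit stores any number of patterns.

**Polynomial activations have no logarithm.** If $\phi$ is a polynomial, Warren's theorem bounds the number of sign patterns by $(CM/W)^W$. The capacity is then $O(nK)$.

**What is not proved.** The condition $K=o(n)$ is used in Section 3.3 and in Proposition 6.2, and we make no claim when $K$ is comparable to $n$ or larger. For activations that are not piecewise polynomial, the upper bound on capacity uses $\Lambda<\infty$ in Section 6.1. Finally, Section 3 shows that a storing network exists, but gives no efficient way to find it.

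## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

[2] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20, 2019.

[3] E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity* 4, 1988.

[4] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.

[5] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[6] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.

[7] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

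[8] E. Gardner and B. Derrida. Optimal storage properties of neural network models. *J. Phys. A* 21, 1988.

[9] A. Joseph and A. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inform. Theory* 60, 2014.

[10] D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity* 23, 2014.

[11] P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29, 1980.

[12] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

[13] C. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.* 10, 1980.

[14] G. Mitchison and R. Durbin. Bounds on the learning capacity of some multi-layer networks. *Biol. Cybern.* 60, 1989.

[15] R. Monasson and R. Zecchina. Learning and generalization theories of large committee-machines. arXiv:cond-mat/9601122.

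[16] A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. arXiv:2007.12826.

[17] S. Nishiyama and M. Ohzeki. Solution space and storage capacity of fully connected two-layer neural networks with generic activation functions. arXiv:2404.13404.

[18] OpenAI. The spherical perceptron with bi-orthogonally invariant disorder. Preprint, September 24, 2026.

[19] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.

[20] A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. *World Congress on Neural Networks*, 1993.

[21] R. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16, 2007.

[22] T. Shinzato and Y. Kabashima. Perceptron capacity revisited: classification ability for correlated patterns. arXiv:0712.4050.

[23] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968. For patterns that include zeros, see R. Pollack and M.-F. Roy, *C. R. Acad. Sci. Paris* 316, 1993.

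[24] Y. Xiong, C. Kwon, and J.-H. Oh. The storage capacity of a fully-connected committee machine. *Advances in Neural Information Processing Systems* 10, 1997.
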